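\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The optimal balance of inner and outer iterations\\ for unsymmetric saddle-point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle-point systems are often solved by nested iterations, and one must decide how much work to spend on the inner one. We determine the best balance, in exact arithmetic and in the worst case over all dimensions, when the $(1,1)$ block $G$ may be unsymmetric and is positive definite only on the nullspace of $B^T$. Suppose the numerical range of $G$ on this nullspace lies in a known convex set, symmetric about the real axis, with unit diameter and optimal convergence factor $q\in[1/2,1)$. Suppose also that $\|G\|\le\Lambda$ and that the nonzero singular values of $B$ lie in $[1/\chi,1]$, for known $\Lambda\ge100$ and $\chi\ge2$. Let $k=\log\varepsilon/\log q$ and $\gamma>0$. As $\varepsilon\to0$, the least number of products with $B$ and $B^T$ that gives relative residual $\varepsilon$ within $(1+\gamma)k$ products with $G$ is
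$\Theta\big(k\chi\log(\Lambda+\Lambda/\gamma)\big)$,
with absolute constants. The inner work per outer step is therefore independent of the conditioning of the reduced problem. The lower bound holds for all randomized algorithms that use these three products, and it also allows $G^T$ when the set is an ellipse or a segment. The upper bound is obtained by starting the inner solves from extrapolated points. The same device gives a variant of the inexact augmented Lagrangian algorithm of Huang, Dai, Orban and Saunders that converges, under their conditions on the other parameters, with the fixed inner tolerance $1/7$.
\end{abstract}

\section{Introduction}

This paper is about the cost of solving
\begin{equation}\label{saddle}
 Az=\ell,\qquad A=\pmat{G&B\\-B^T&0},\quad z=\pmat{x\\y},\quad \ell=\pmat{f\\g},
\end{equation}
where $G\in\R^{n\times n}$ and $B\in\R^{n\times m}$. We assume that the system is solvable and that $G$ is positive definite on $\Null(B^T)$. The matrix $G$ may be unsymmetric and indefinite, and $B$ may have any rank. For applications in fluid flow and optimization, see \cite{BGL}.

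Huang, Dai, Orban and Saunders \cite{HDOS} study an augmented Lagrangian algorithm (SPAL) for this class. Each outer step solves a regularized system to a relative tolerance $\delta$. Their convergence theorem requires $\delta\le(1-\rho)/2$, where $\rho$ is the contraction factor of the exact iteration in a weighted norm. The tolerance must therefore vanish as the outer iteration slows down. They leave open how to balance the inner and outer iterations.

The same difficulty appears in the analyses of inexact Chebyshev iteration by Golub and Overton \cite{GO} and of inexact Krylov methods by Simoncini and Szyld \cite{SS}, where the admissible errors depend on the conditioning of the outer problem. Giladi, Golub and Keller \cite{GGK} optimize the tolerances within the Chebyshev iteration. Solodov and Svaiter \cite{SoS} obtain a fixed relative tolerance for proximal steps on monotone problems by adding an extragradient correction. These results concern particular methods and do not say what the best method can achieve.

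Optimal orders are known under stronger hypotheses. For objectives that are strongly convex on the whole space, Salim et al.\ \cite{Salim} attain lower bounds of the kind proved by Scaman et al.\ \cite{Scaman} for methods confined to the span of earlier products. Kovalev et al.\ \cite{Kovalev} treat strongly monotone operators with consensus constraints. The work closest to our hypothesis is that of Ye et al.\ \cite{Ye}, who need strong convexity only on the consensus subspace. Their inner cost has an extra logarithm that involves both the condition number and the ratio of local to global smoothness constants. For a single matrix, lower bounds against randomized algorithms are given in \cite{Chen,DEM,Shamir}.

We determine the tradeoff between outer work (products with $G$) and inner work (products with $B$ and $B^T$) over all algorithms. Let $W$ be an admissible set, as defined below, that has unit diameter and contains the numerical range of $G$ on $\Null(B^T)$. Let $q$ be its convergence factor. With exact projections onto $\Null(B^T)$, classical semi-iterative methods \cite{ENV,NV} need about $k=\log\varepsilon/\log q$ steps. Suppose $\|G\|\le\Lambda$ and the nonzero singular values of $B$ lie in $[1/\chi,1]$, where $\Lambda\ge100$ and $\chi\ge2$. Theorem~\ref{thm:main} shows that, as $\varepsilon\to0$, a budget of $(1+\gamma)k$ products with $G$ makes
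\begin{equation}\label{law}
 \Theta\big(k\,\chi\log(\Lambda+\Lambda/\gamma)\big)
\end{equation}
products with $B$ and $B^T$ both necessary and sufficient in the worst case. The constants do not depend on $W$. In particular, the logarithm of the reduced condition number can be removed for every $W$, while the logarithms of $\Lambda$ and $1/\gamma$ cannot be removed for any $W$.

For the upper bound we damp the optimal semi-iterative method slightly, so that it is sensitive only to errors that vary slowly with the iteration index. Extrapolating the inner starting points then cancels this sensitivity. The analysis is a small-gain argument \cite{Zames}, and the use of high-order differences resembles noise shaping in quantization \cite{DD}. For the lower bound we replace the usual chain of \cite{Nesterov,Scaman} by a tree, in which rare branches take many products with $B$ and $B^T$ to cross.

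Section~\ref{sec:fixed} analyzes a general nested iteration with a fixed inner tolerance. Section~\ref{sec:alg} applies it to SPAL and to a projection algorithm. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:main} proves \eqref{law}. Section~\ref{sec:con} discusses the limits of the results.

\subsection*{Notation}
Norms are Euclidean or induced by Euclidean norms, and $\|x\|_Q^2=x^TQx$ for symmetric positive definite (SPD) $Q$. Numerical ranges are taken over complex unit vectors. We write $P$ for the orthogonal projector onto $\Null(B^T)$ and put $\Pi=I-P$. The \emph{reduced operator} is the restriction of $PG$ to $\Null(B^T)$. A solution of \eqref{saddle} is denoted by $(x_*,y_*)$; the part $x_*$ is unique.

Let $W$ be a compact convex subset of the open right half-plane, symmetric about the real axis, with diameter $D>0$. Let
\begin{equation}\label{psi}
 \psi(w)=cw+c_0+c_1w^{-1}+c_2w^{-2}+\cdots,\qquad c<0,
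\end{equation}
map $|w|>1$ conformally onto the complement of $W$. Its coefficients are real. The \emph{convergence factor} $q\in(0,1)$ is defined by $\psi(1/q)=0$, and $\vartheta=\log(1/q)$. We call $W$ \emph{admissible} if $q\ge1/2$. This excludes only very well-conditioned sets. The Green function $\log|\psi^{-1}|$ decreases when $W$ grows. The set $W$ contains $\mu=\min_{\lambda\in W}\operatorname{Re}\lambda$ and lies in the disk with center $\mu$ and radius $D$. Comparison with this disk gives, for admissible $W$,
\begin{equation}\label{size}
 |c|\le D,\qquad \mu\le2D,\qquad \max_{\lambda\in W}|\lambda|\le3D.
\end{equation}

\section{Nested iteration with a fixed inner tolerance}\label{sec:fixed}

Consider an outer variable $u$ in a Euclidean space $\mathcal U$ and an inner variable $z$. Suppose the inner residual $d$, also in a Euclidean space, and the outer residual $r\in\mathcal U$ have the form
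\begin{equation}\label{nested}
 d(u,z)=h+Ku-Jz,\qquad r(u,z)=X(u_*-u)-Y\,d(u,z),
\end{equation}
with fixed vectors $h,u_*$ and linear maps $J,K,X,Y$. We assume that $X=X_1\oplus0$ for an orthogonal decomposition $\mathcal U=\mathcal U_1\oplus\mathcal U_0$, and that the numerical range of $X_1$ lies in $W$.

\begin{defn}\label{def:scheme}
A \emph{scheme} for $W$ consists of a real power series $a(\zeta)=\sum_{j\ge1}a_j\zeta^j$, a radius $R\in(1,2]$ and an integer order $s\ge1$, with the following properties. The function $\sigma=-1/a$ is meromorphic near the disk $|\zeta|\le R$. On this disk its only pole is at $0$, its only zero is a simple zero at $1$, and it takes no value in $W$. The \emph{margin} of the scheme is
\[
 \alpha=\min_{|\zeta|=R}\frac{\dist(\sigma(\zeta),W\cup\{0\})}{|1-\zeta|^s}>0.
\]
\end{defn}

A scheme defines Algorithm~\ref{alg1}. The inner solver is arbitrary. It may be nonlinear and may change from step to step.

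\begin{algorithm}[ht]
\caption{Nested iteration with extrapolated starting points}\label{alg1}
\begin{algorithmic}[1]
\STATE Given a scheme $(a,R,s)$ and $\delta\in[0,1)$, set $z_j=0$ for $j<0$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $u_k=\sum_{j=1}^ka_jr_{k-j}$ and $\hat z_k=\sum_{j=1}^s(-1)^{j+1}\binom sj z_{k-j}$.
\STATE Find $z_k$ such that $\|d(u_k,z_k)\|\le\delta\,\|d(u_k,\hat z_k)\|$.
\STATE Set $r_k=r(u_k,z_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Write $d_k=d(u_k,z_k)$, $\hat d_k=d(u_k,\hat z_k)$ and $b=Xu_*\in\mathcal U_1$. We identify a sequence $v$ with the formal series $\sum_{k\ge0}v_k\zeta^k$ and put $\|v\|_R^2=\sum_kR^{2k}\|v_k\|^2$.

\begin{theorem}\label{thm:fixed}
Let $\nu=(1+R)^s-1+\|K\|\|Y\|/\alpha$ and $\eta=R-1$. If $\delta\nu<1$, then Algorithm~\ref{alg1} satisfies
\begin{align}
 \|d\|_R&\le\frac{\delta}{1-\delta\nu}\Big(3^{s-1}\|h\|+\frac{\|K\|\|b\|}{\alpha\eta}\Big),\label{dbound}\\
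 \|r\|_R&\le\Big(1+\frac{\|X\|}{\alpha\eta^s}\Big)\Big(\frac{\|b\|}{\eta}+\|Y\|\|d\|_R\Big).\label{rbound}
\end{align}
Hence $d_k$ and $r_k$ are $O(R^{-k})$. Moreover, $u_k$ converges with error $O(R^{-k})$.
\end{theorem}

\begin{proof}
As formal series, $u=ar$ and $r=b/(1-\zeta)-Xu-Yd$. With $F=a(I+aX)^{-1}=(X-\sigma I)^{-1}$, this gives
\begin{equation}\label{ur}
 u=F\Big(\frac b{1-\zeta}-Yd\Big),\qquad r=(I-XF)\Big(\frac b{1-\zeta}-Yd\Big).
\end{equation}
The extrapolation rule says that $z-\hat z=(1-\zeta)^sz$. Therefore
\[
 \hat d-d=(1-\zeta)^sJz=(1-\zeta)^s\Big(\frac h{1-\zeta}+Ku-d\Big).
\]
Substituting \eqref{ur}, we obtain $\hat d=Td+e$, where
\[
 T=\big(1-(1-\zeta)^s\big)I-(1-\zeta)^sKFY,\qquad e=(1-\zeta)^{s-1}(h+KFb).
\]

On $\mathcal U_1$, the function $F$ is analytic near $|\zeta|\le R$. On $\mathcal U_0$ it equals $aI$, whose only singularity there is a simple pole at $1$. Thus $T$, $e$ and $I-XF$ are analytic near this disk. The numerical range bound $\|(X_1-\sigma I)^{-1}\|\le1/\dist(\sigma,W)$ shows that
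\[
 \|F(\zeta)\|\le\frac1{\alpha|1-\zeta|^s}\qquad\text{for }|\zeta|=R.
\]
On this circle $\eta\le|1-\zeta|\le3$. It follows that $\|T\|\le\nu$ there, and that $\|e\|$ is at most the expression in parentheses in \eqref{dbound}.

Let $\|\cdot\|_{R,k}$ denote $\|\cdot\|_R$ with the sum stopped at index $k$. The coefficients of $Td$ up to index $k$ depend only on $d_0,\dots,d_k$. Parseval's identity, applied to the truncation of $d$, gives $\|Td\|_{R,k}\le\nu\|d\|_{R,k}$. By the stopping rule,
\[
 \|d\|_{R,k}\le\delta\|\hat d\|_{R,k}\le\delta\nu\|d\|_{R,k}+\delta\|e\|_R .
\]
Letting $k\to\infty$ proves \eqref{dbound}.

Since $b\in\mathcal U_1$ and $\sigma(1)=0$, the function $(I-XF)b/(1-\zeta)=-\sigma Fb/(1-\zeta)$ has no pole at $1$. Parseval's identity and \eqref{ur} now give \eqref{rbound}. Finally, $(1-\zeta)u=(1-\zeta)a\,r$ and $(1-\zeta)a$ is analytic near the disk, so $u_k-u_{k-1}=O(R^{-k})$.
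\end{proof}

\subsection{Schemes with a nearly optimal rate}

The classical choice $\sigma(\zeta)=\psi(1/(q\zeta))$ of \cite{NV} maps the whole circle $|\zeta|=1/q$ to the boundary of $W$. We now show that giving up a small fraction of the rate yields a margin that is independent of $q$.

\begin{lem}\label{lem:dist}
For $|w|>1$ we have $\dist(\psi(w),W)\ge D(|w|-1)^2/(8|w|)$.
\end{lem}

\begin{proof}
Let $\lambda=\psi(w)$, and let $\lambda_0$ be the nearest point of $W$. Choose $\lambda_1\in W$ with $|\lambda_1-\lambda_0|\ge D/2$. The segment $[\lambda_0,\lambda_1]$ lies in $W$, so its Green function at $\lambda$ is at least $\log|w|$. By the formula for the Green function of a segment,
\[
 \cosh\log|w|\le\frac{|\lambda-\lambda_0|+|\lambda-\lambda_1|}{|\lambda_1-\lambda_0|}\le1+\frac{4|\lambda-\lambda_0|}{D}.
\]
The left side equals $1+(|w|-1)^2/(2|w|)$.
\end{proof}

\begin{theorem}\label{thm:scheme}
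Let $W$ be admissible, $0<\gamma\le1$ and $\tau=\gamma/5$. Then
\[
 \sigma(\zeta)=\psi(w(\zeta)),\qquad w(\zeta)=\frac{1+\tau-\tau\zeta}{q\zeta},\qquad R^2=\frac{1+\tau}{\tau+q^2}
\]
define a scheme of order $4$ with $\log R\ge\vartheta/(1+\gamma)$ and $\alpha\ge D\gamma^2/48000$.
\end{theorem}

\begin{proof}
We have $1<R\le1/q\le2$ and $R^{-2}\le q^2\big(1+\tau(e^{2\vartheta}-1)\big)$. Since $\vartheta\le\log2$, convexity gives $e^{2\vartheta}-1\le5\vartheta$. Hence $\log R\ge(1-\gamma/2)\vartheta\ge\vartheta/(1+\gamma)$.

Next, $1+\tau-\tau R^2=q^2R^2$ and
\begin{equation}\label{identity}
 |1+\tau-\tau\zeta|^2=1+\tau-\tau|\zeta|^2+\tau(1+\tau)|1-\zeta|^2 .
\end{equation}
Therefore $|w(\zeta)|>1$ for $|\zeta|\le R$, and
\[
 |w(\zeta)|^2\ge1+\tau|1-\zeta|^2\qquad\text{for }|\zeta|=R.
\]
Both $w$ and $\psi$ are injective, $w(0)=\infty$ and $w(1)=1/q$. So $\sigma$ has the properties in Definition~\ref{def:scheme}.

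Fix $|\zeta|=R$. Put $\lambda=\sigma(\zeta)$, $\Delta=\dist(\lambda,W)$ and $t=\tau|1-\zeta|^2\le9/5$. The function $(\rho-1)^2/\rho$ increases for $\rho>1$. At $\rho=\sqrt{1+t}$ it equals $t^2/(\rho(\rho+1)^2)\ge t^2/12$. Lemma~\ref{lem:dist} then gives
\[
 \Delta\ge Dt^2/96=D\gamma^2|1-\zeta|^4/2400 .
\]

It remains to prove that $|\lambda|\ge\Delta/20$. We may assume $|\lambda|<\Delta/2$. On the open disk with center $\lambda$ and radius $\Delta$, a branch $L$ of $\log\psi^{-1}$ is analytic and has positive real part. Let $v=L(\lambda)-L(0)$. The Borel--Carath\'eodory inequality gives
\[
 |v|\le\frac{2|\lambda|}{\Delta-|\lambda|}\operatorname{Re}L(\lambda)\le\frac{4|\lambda|}{\Delta}(\vartheta+|v|).
\]
On the other hand, $e^v-1=qw(\zeta)-1=(1+\tau)(1-\zeta)/\zeta$. Thus $e^{|v|}\ge2-1/R\ge\sqrt R$, where the last step uses $1\le R\le2$. It follows that $|v|\ge\vartheta/4$, and so $|\lambda|\ge\Delta/20$.
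\end{proof}

If $W$ is a filled ellipse or a segment, then $c_j=0$ for $j\ge2$. In that case $a$ is rational of degree at most two, and Algorithm~\ref{alg1} needs only a fixed number of stored vectors. Two simpler schemes with this property will also be useful. The second is the extrapolated step of Popov \cite{Popov}.

\begin{lem}\label{lem:short}
\begin{enumerate}
\item[(a)] Let $W=\{|\lambda-1|\le\rho\}$ with $1/2\le\rho<1$. The recurrence $u_{k+1}=u_k+r_k/2$ gives a scheme of order $2$ with $R^2=2/(1+\rho^2)$, $R(2+R)\le4.13$ and $1/\alpha\le2.57$.
\item[(b)] Let $W=\{\operatorname{Re}\lambda\ge1/\kappa,\ |\lambda|\le1\}$ with $\kappa>1$. The recurrence $u_{k+1}=u_k+(2r_k-r_{k-1})/4$, where $r_{-1}=0$, gives a scheme of order $2$ with $R=1+1/(8\kappa)$ and $\alpha\ge1/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Here $\sigma=2-2/\zeta$. By \eqref{identity} with $\tau=1$,
\[
 |\sigma-1|^2=2/|\zeta|^2-1+2|1-\zeta|^2/|\zeta|^2>\rho^2\qquad\text{for }|\zeta|\le R .
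\]
Since $R^2\le1.6$, we have $R(2+R)\le4.13$. Also $\rho R^2\le1$. On $|\zeta|=R$, therefore,
\[
 |\sigma-1|-\rho=\frac{2|1-\zeta|^2}{R^2(|\sigma-1|+\rho)}\ge\frac{2|1-\zeta|^2}{5.13}.
\]
The quantity $|\sigma|=2|1-\zeta|/R$ satisfies the same lower bound.

(b) Put $t=1-\zeta$, so that $\sigma=-4t/(1-t^2)$. For $|\zeta|\le R$ we have $|1-t^2|<4$, $|t|<4$ and
\[
 \operatorname{Re}t\ge|t|^2/2-(R^2-1)/2>|t|^2/2-1/(4\kappa).
\]
If $\lambda\in W$, the number $(1-t^2)(\lambda-\sigma)=4t+\lambda-\lambda t^2$ thus has real part greater than $|t|^2$. Hence $|\lambda-\sigma|>|t|^2/4$. Finally, $|\sigma|\ge|t|\ge|t|^2/4$.
\end{proof}

\section{Inexact algorithms for saddle-point systems}\label{sec:alg}

\subsection{Augmented Lagrangian algorithm}

Let $\omega,\beta>0$ and let $Q$ be SPD. As in \cite{HDOS}, put $H=(G+G^T)/2$ and
\[
 M=\pmat{G&B\\-B^T&\omega Q},\qquad S_Q=G+\tfrac1\omega BQ^{-1}B^T,\qquad P_\beta=\diag(I,\beta Q^{-1}).
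\]
For a multiplier estimate $u\in\R^m$ and $z=(x,y)$, define
\begin{equation}\label{spal}
 d(u,z)=(f,\,g+\omega Qu)-Mz,\qquad r(u,z)=y-u .
\end{equation}
Exact SPAL solves $d(u_k,z_k)=0$ and sets $u_{k+1}=y_k$. We measure $d$ in the norm $\|\cdot\|_{P_\beta}$ used in \cite{HDOS} and assume that
\begin{equation}\label{hyp}
 2\omega H+BQ^{-1}B^T-\omega^2\beta I\quad\text{is positive definite}.
\end{equation}
This follows from the conditions on $\omega$ and $\beta$ in the inexact convergence theorems of \cite{HDOS}. It makes $S_Q$ positive definite and $M$ nonsingular. Let $X=\omega^{-1}Q^{-1}B^TS_Q^{-1}B$, and let $X_1$ be its restriction to $\mathcal U_1=Q^{-1}\Range(B^T)$, with the $Q$ inner product.

\begin{theorem}\label{thm:spal}
Suppose \eqref{saddle} is solvable and \eqref{hyp} holds, with $B$ of any rank. Then $\rho=\max\{\frac12,\|I-X_1\|_Q\}<1$. Apply Algorithm~\ref{alg1} to \eqref{spal}.
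\begin{enumerate}
\item[(a)] If $u_{k+1}=(u_k+y_k)/2$, $\hat z_k=2z_{k-1}-z_{k-2}$ and $\delta\le1/7$, then $z_k$ converges to a solution with R-linear factor at most $\sqrt{(1+\rho^2)/2}$.
\item[(b)] Suppose an admissible $W$ contains the numerical range of $X_1$. If the scheme of Theorem~\ref{thm:scheme} is used and $\delta\le10^{-5}\gamma^2\min\{D,1\}$, then $z_k$ converges to a solution with R-linear factor at most $q^{1/(1+\gamma)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give $\mathcal U=\R^m$ the norm $\omega\sqrt\beta\,\|u\|_Q$. Then $Ku=(0,\omega Qu)$ is an isometry. Let $Y$ be the second block row of $M^{-1}$. Block elimination gives
\[
 Y=\tfrac1\omega\pmat{Q^{-1}B^TS_Q^{-1}&(I-X)Q^{-1}},\qquad YK=I-X.
\]
Since $y=Y(\ell+Ku-d)$ and $y_*=Y(\ell+Ky_*)$, we get $r=X(y_*-u)-Yd$. Moreover, $X$ maps into $\mathcal U_1$ and vanishes on its orthogonal complement $\Null(B)$. Thus the assumptions of Section~\ref{sec:fixed} hold with $h=\ell$ and $J=M$.

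Put $C=Q^{-1/2}B^TS_Q^{-1}$ and $E=Q^{1/2}XQ^{-1/2}$. In orthonormal coordinates, $Y$ is the matrix $\pmat{\sqrt\beta\,C&I-E}$. Multiplying out, as in \cite{HDOS}, gives
\[
 \beta CC^T+(I-E)(I-E)^T=I-\omega^{-2}C\big(2\omega H+BQ^{-1}B^T-\omega^2\beta I\big)C^T .
\]
By \eqref{hyp}, the right side is at most $I$, and it is strictly less than $I$ on $\Range(C)=Q^{1/2}\mathcal U_1$. Hence $\|Y\|\le1$ and $\rho<1$.

In case (a), Lemma~\ref{lem:short}(a) gives $\nu\le4.13+2.57<7$. In case (b), $\nu\le80+48000/(D\gamma^2)$. Theorem~\ref{thm:fixed} applies in both cases. So $z_k=M^{-1}(\ell+Ku_k-d_k)$ converges with error $O(R^{-k})$, and $\ell-Az_k=d_k+Kr_k\to0$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:spal} covers any inner solver that meets the stopping rule. It makes no assertion that a particular solver, such as the Barzilai--Borwein method used in \cite{HDOS}, does so.
\end{rem}

\subsection{Projection algorithm}

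The inner systems of SPAL involve $G$. To separate the two kinds of work, we now use inner systems that involve only $B$. Let $u\in\R^n$, let the inner variable be $(v,y)\in\R^{2m}$, and put
\begin{equation}\label{proj}
 x=u+Bv,\qquad r=f-Gx-By,\qquad d=(d',d'')=\big(\Pi(x_*-x),\ \Pi r\big).
\end{equation}
Algorithm~\ref{alg2} reduces $d$ without computing it. Its Chebyshev iterations refer to the interval $[\chi^{-2},1]$.

\begin{algorithm}[ht]
\caption{Projection algorithm with fixed inner work}\label{alg2}
\begin{algorithmic}[1]
\STATE Given a scheme $(a,R,s)$ and an integer $t$, set $v_j=y_j=0$ for $j<0$.
\FOR{$k=0,1,2,\dots$}
\STATE Form $u_k$ and $(\hat v_k,\hat y_k)$ as in Algorithm~\ref{alg1}.
\STATE Obtain $v_k$ by $t$ Chebyshev steps on $B^TBv=-g-B^Tu_k$, starting from $\hat v_k$.
\STATE Set $x_k=u_k+Bv_k$ and compute $Gx_k$.
\STATE Obtain $y_k$ by $t$ Chebyshev steps on $B^TBy=B^T(f-Gx_k)$, starting from $\hat y_k$.
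\STATE Set $r_k=f-Gx_k-By_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose \eqref{saddle} is solvable, the reduced operator has numerical range in $W$, $\|G\|\le\Lambda$ with $\Lambda\ge1$, and the nonzero singular values of $B$ lie in $[1/\chi,1]$ with $\chi\ge2$. Take a scheme for $W$ of order $s\le4$, and let
\[
 \delta=\frac1{2(81+2\Lambda^2/\alpha)},\qquad t=\Big\lceil\frac\chi2\log\frac{8\Lambda}\delta\Big\rceil .
\]
Then Algorithm~\ref{alg2} satisfies
\[
 \|\ell-A(x_k,y_k)\|\le C_0R^{-k}\|\ell\|,
\]
where $C_0$ is a fixed polynomial in $\Lambda$, $\chi$, $1/\alpha$ and $1/(R-1)$. Each step uses one product with $G$ and $O\big(\chi\log(2\Lambda+\Lambda/\alpha)\big)$ products with $B$ and $B^T$.
\end{theorem}

\begin{proof}
The inner residual in \eqref{proj} has the form \eqref{nested}, with $h=(\Pi x_*,\Pi f)$ and $Ku=-(\Pi u,\Pi Gu)$. Since $Pf=PGx_*$ and $Px=Pu$,
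\[
 r=PGP(x_*-u)+PGd'+d''.
\]
Thus $X=PGP$ and $Yd=-PGd'-d''$. We have $\|X\|\le\Lambda$, $\|Y\|\le\Lambda$ and $\|K\|\le2\Lambda$, so $\delta\nu\le1/2$. From $\|\Pi x_*\|\le\chi\|g\|$ and $b=Pf-PG\Pi x_*$ we get $\|h\|\le\chi\|\ell\|$ and $\|b\|\le(1+\Lambda\chi)\|\ell\|$.

We verify the stopping rule. The vectors $d'$ and $d''$ are the images under $B$ of the errors in the two inner systems. Chebyshev iteration multiplies the norm of such an image by at most $2((\chi-1)/(\chi+1))^t\le\delta/(4\Lambda)$; see \cite{Saad}. Let $\hat d=(\hat d',\hat d'')$ be the inner residual at $(\hat v_k,\hat y_k)$. The first solve gives $\|d'\|\le\delta\|\hat d'\|/(4\Lambda)$ and changes $x$ by $\hat d'-d'$. The second solve therefore starts from a value of $\|d''\|$ that is at most $\|\hat d''\|+2\Lambda\|\hat d'\|$. Altogether,
\[
 \|d\|\le\frac\delta{4\Lambda}\big((1+2\Lambda)\|\hat d'\|+\|\hat d''\|\big)\le\delta\|\hat d\| .
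\]
Finally, $\ell-A(x_k,y_k)=(r_k,-B^Td_k')$. The estimate follows from \eqref{dbound} and \eqref{rbound}, and the product count follows from the choice of $t$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section, $W$ is admissible with $D=1$, $\Lambda\ge100$ and $\chi\ge2$.

\begin{defn}\label{def:model}
The class $\mathcal C(W,\Lambda,\chi)$ consists of all solvable systems \eqref{saddle}, of any dimensions, for which the reduced operator has numerical range in $W$, $\|G\|\le\Lambda$, and the nonzero singular values of $B$ lie in $[1/\chi,1]$.

An \emph{algorithm} receives $\ell$ and the parameters of the class. It accesses the matrices only through products with $G$, $B$ and $B^T$. The vectors it multiplies, and its output $z$, may be any measurable functions of its earlier information and a random seed. It \emph{solves the class to accuracy $\varepsilon$ with cost $(n_G,n_B)$} if, on every system of the class, it uses at most $n_G$ products with $G$, uses at most $n_B$ products with $B$ or $B^T$, and achieves $\|\ell-Az\|\le\varepsilon\|\ell\|$ with probability at least $1/2$. When $G^T$ is allowed, its products are counted in $n_G$.
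\end{defn}

Let $\ell-Az=(r',r'')$ for a system in this class. Then $\|\Pi(x-x_*)\|\le\chi\|r''\|$, and $\mu\|P(x-x_*)\|\le\|r'\|+\Lambda\|\Pi(x-x_*)\|$. Hence
\begin{equation}\label{errres}
 \|x-x_*\|\le C_1\|\ell-Az\|,\qquad C_1=\chi+(1+\Lambda\chi)/\mu .
\end{equation}

\subsection{Reduction to sparsity patterns}

Fix a system with $g=0$, and call the indices of $x$ and $y$ its \emph{sites}. A sequence of products determines a growing set of \emph{reached} sites. Initially this set is the support of $f$. A product with a matrix $Z$ adds every site $i$ such that $Z_{ij}\ne0$ for some site $j$ that is already reached.

The next lemma shows that, after a suitable change of coordinates, no algorithm can approximate the solution on unreached sites. Hiding information by Haar-distributed rotations is an established technique; see \cite{DEM,Shamir}.

\begin{lem}\label{lem:hide}
Fix such a system and an algorithm that uses at most $T$ products. There are an integer $n_0$, a unit vector $e\in\R^{n_0}$ and orthogonal matrices $U_i$ of order $n_0$, one per site, with the following property. On the system with blocks $G_{ij}U_iU_j^T$, $B_{ij}U_iU_j^T$, $f_iU_ie$ and $g=0$, with probability at least $3/4$, the error in the $x$-part of the output has norm at least
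\[
 \tfrac12\Big(\sum_{i\ \mathrm{unreached}}(x_*)_i^2\Big)^{1/2}.
\]
Here ``unreached'' refers to the sequence of products that the algorithm performs.
\end{lem}

\begin{proof}
Take the $U_i$ independent and Haar distributed. The $x$-part of the new solution has blocks $(x_*)_iU_ie$. A product with a vector $(w_j)$ can be evaluated in two stages: first compute all $U_j^Tw_j$, and then apply each $U_i$ to $\sum_jZ_{ij}U_j^Tw_j$. We also apply the first stage to the output.

Reveal the $U_i$ only as needed, and let $E_i$ be the subspace on which $U_i$ has been revealed. Initially $E_i$ is the span of $e$ if $f_i\ne0$, and is zero otherwise. Conditional on the past, the restrictions of the $U_i$ to the spaces $E_i^\perp$ are independent Haar isometries onto the spaces $(U_iE_i)^\perp$. Thus the first stage adds to $E_j$ at most one new direction, which is a uniformly distributed unit vector in $E_j^\perp$. Call such a vector \emph{fresh}. The second stage adds to $E_i$ a vector in the sum of those $E_j$ with $Z_{ij}\ne0$. By induction, $E_i$ lies in the span $\mathcal F$ of all fresh vectors as long as $i$ is unreached.

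The number of fresh vectors is bounded independently of $n_0$, and $\dim E_j\le2T+2$. The inner product of a fresh vector with $e$, or with an earlier fresh vector, has second moment at most $1/(n_0-2T-2)$. For large $n_0$, Markov's inequality shows that with probability at least $3/4$ the Gram matrix of $e$ and the fresh vectors is within $1/2$ of the identity. In that event $\dist(e,\mathcal F)\ge1/2$. For an unreached site $i$, the output block $x_i$ then satisfies
\[
 \|x_i-(x_*)_iU_ie\|=\|U_i^Tx_i-(x_*)_ie\|\ge|(x_*)_i|/2 .
\]
By averaging, some fixed choice of the $U_i$ has the stated property.
\end{proof}

The new matrices are orthogonally equivalent to $G\otimes I$ and $B\otimes I$. Thus the construction preserves the class $\mathcal C(W,\Lambda,\chi)$, the norm of $\ell$, and any symmetry of $G$.

\subsection{Construction of hard systems}

Fix $p\in(0,1]$ and a level $k\ge2$. We construct the reduced operator first, then $B$, and then $G$.

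\paragraph{The reduced operator.}
Consider the tree of binary words $v$ of length $|v|\le k_1$, where $k_1\ge k$. Give $v$ the probability $\Pr(v)$ obtained by choosing its letters independently, each equal to $1$ with probability $p$. On the space with orthonormal basis $(e_v)$, define
\[
 Se_v=\sqrt{1-p}\,e_{v0}+\sqrt p\,e_{v1}\quad(|v|<k_1),\qquad Se_v=0\quad(|v|=k_1).
\]
With the coefficients in \eqref{psi}, put
\[
 X=cS+c_0I+Z,\qquad Z=\sum_{j\ge1}c_j(S^T)^j .
\]

\begin{lem}\label{lem:toeplitz}
The numerical range of $X$ lies in $W$, and $\|X\|\le3$. If $k_1$ is large enough, the solution of $Xw=-(c/q)e_\emptyset$ satisfies $w_v^2\ge q^{2k}\Pr(v)/4$ whenever $|v|=k$.
\end{lem}

\begin{proof}
The operator $S$ maps each level except the last isometrically into the next. It is therefore an orthogonal sum of finite shifts, one of which acts on the chain $e_\emptyset,Se_\emptyset,\dots,S^{k_1}e_\emptyset$. Accordingly, $X$ is an orthogonal sum of finite sections of the Toeplitz operator $\mathcal T$ with symbol $\psi(e^{i\theta})$. The symbol takes values in $W$, and
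\[
 h^*\mathcal Th=\frac1{2\pi}\int_0^{2\pi}\psi(e^{i\theta})\Big|\sum_jh_je^{ij\theta}\Big|^2d\theta .
\]
Convexity and \eqref{size} give the first two claims.

For $h=(q^j)_{j\ge0}$, entry $j$ of $\mathcal Th$ is $q^j\psi(1/q)=0$ if $j\ge1$, and is $-c/q$ if $j=0$. The finite sections have inverses of norm at most $1/\mu$, so the solutions of the truncated systems converge to $h$ as $k_1\to\infty$. Finally, the entry of $S^ke_\emptyset$ at $v$ is $\sqrt{\Pr(v)}$.
\end{proof}

\paragraph{The constraints.}
Let $\xi=(\chi-1)/(\chi+1)\ge1/3$. Let $j_0$ be the least positive integer with $\xi^{2j_0}\le1/2$, so that $\xi^{2j_0}\ge1/18$. Let $t$ be the largest integer with $\xi^{-t}\le\Lambda/(10\sqrt p)$. Since $\Lambda/(10\sqrt p)\ge\sqrt{\Lambda/p}$ and $\log(1/\xi)\le4/\chi$,
\begin{equation}\label{tstar}
 t_*:=2(t+1)\ge\frac\chi4\log\frac\Lambda p .
\end{equation}

Attach a \emph{cell} of sites to each word. If $v$ is empty or ends in $0$, its cell has one $x$-site and no constraints. This site is both the \emph{entrance} and the \emph{exit} of the cell. If $v$ ends in $1$, its cell is \emph{long}. It has $x$-sites $0,\dots,2j_0+t-1$ and one $y$-site between each adjacent pair, with
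\[
 (B^Tx)_{v,j}=\frac{x_{v,j+1}-\xi x_{v,j}}{1+\xi}.
\]
Its exit consists of the first $j_0$ of the $x$-sites, and its entrance consists of the last $j_0$. Passing from the entrance to the exit by products with $B$ and $B^T$ takes $t_*$ products.

By the triangle inequality, the singular values of $B$ lie between $(1-\xi)/(1+\xi)=1/\chi$ and $1$. Each cell contributes one unit vector $\phi_v$ to an orthonormal basis of $\Null(B^T)$. In a long cell, $\phi_v$ is proportional to $(\xi^j)_j$. Let $\Phi$ be the isometry with $\Phi e_v=\phi_v$.

\paragraph{The matrix $G$.}
In a long cell, the part of $\phi_v$ on the exit has squared norm at least $1-\xi^{2j_0}\ge1/2$. The part on the entrance has squared norm at least $\xi^{2(j_0+t)}/2\ge\xi^{2t}/36$. Divide these parts by their squared norms, and call the results $\phi_v^{\rm out}$ and $\phi_v^{\rm in}$. In the other cells put $\phi_v^{\rm out}=\phi_v^{\rm in}=\phi_v$. Then
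\[
 \phi_v^T\phi_v^{\rm out}=\phi_v^T\phi_v^{\rm in}=1,\qquad\|\phi_v^{\rm out}\|\le\sqrt2,\qquad\|\phi_v^{\rm in}\|\le6\xi^{-t}.
\]
Define
\begin{gather}
 V=\sum_{|v|<k_1}\big(\sqrt{1-p}\,\phi^{\rm in}_{v0}+\sqrt p\,\phi^{\rm in}_{v1}\big)(\phi_v^{\rm out})^T,\notag\\
 G=cV+c_0I+\Phi Z\Phi^T,\qquad f=-(c/q)\phi_\emptyset,\qquad g=0.\label{hard}
\end{gather}
If $W$ is a filled ellipse or a segment, we use instead
\begin{equation}\label{hard2}
 G=cV+c_0I+c_1V^T .
\end{equation}

\begin{lem}\label{lem:member}
These systems belong to $\mathcal C(W,\Lambda,\chi)$. They have $\|\ell\|\le2$ and $x_*=\Phi w$, with $w$ as in Lemma~\ref{lem:toeplitz}.
\end{lem}

\begin{proof}
We have $\Phi^TV\Phi=S$, so $\Phi^TG\Phi=X$ in both cases. Hence $f-G\Phi w$ is orthogonal to $\Null(B^T)$, and the system is solvable with $x_*=\Phi w$.

The left factors in the sum defining $V$ are mutually orthogonal, and so are the right factors. Therefore
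\[
 \|V\|\le\sqrt2\,(1+6\sqrt p\,\xi^{-t})\le1.5+0.85\Lambda .
\]
By \eqref{size}, $|c|\le1$ and $\|\ell\|\le2$. Also $|c_0|\le3$, because $c_0$ is the mean of the symbol. The matrix $c_0I+\Phi Z\Phi^T$ acts as $X-cS$ on $\Range(\Phi)$ and as $c_0I$ on the orthogonal complement, so its norm is at most $4$. In \eqref{hard2}, $|c|+|c_1|=1/2$ is the major semiaxis of $W$. In either case $\|G\|\le\|V\|+4\le\Lambda$.
\end{proof}

\subsection{Counting the products}

\begin{lem}\label{lem:count}
Consider any sequence of products within the budget $(n_G,n_B)$, where $G^T$ is allowed in case \eqref{hard2}. Let $v$ be a random word of length $k$.
\begin{enumerate}
\item[(a)] If $p=1$, and $n_G<k$ or $n_B<(k-1)t_*$, then no site in the cell of $v$ is reached.
\item[(b)] If $n_G\le(1+p/4)k$ and $n_B\le(k/2-1)t_*$, then with probability at least $p/4$ no site in the cell of $v$ is reached.
\end{enumerate}
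\end{lem}

\begin{proof}
Call a product with $G$ or $G^T$ \emph{outer}, and a product with $B$ or $B^T$ \emph{inner}. Inner products stay within cells. The terms $\Phi Z\Phi^T$ and $V^T$ lead only from a cell to its proper ancestors. Hence the subtree of a nonempty word can be entered only by an outer product that leads from the exit of its parent to its own entrance. In particular, no proper descendant of a cell is reached until after its exit is reached. So the exit of a long cell is first reached through at least $t_*$ inner products performed after the cell is entered.

Let $v_j$ be the prefix of $v$ of length $j$, and let $\epsilon_j$ be its last letter. Suppose the cell of $v$ is reached. Number the outer products, and let $i_j$ be the number of the one that first enters the cell of $v_j$. Then
\[
 1\le i_1<i_2<\dots<i_k\le n_G .
\]
If $j<k$ and $\epsilon_j=1$, at least $t_*$ inner products lie between outer products $i_j$ and $i_{j+1}$. This proves (a).

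Call an integer $i$ \emph{wide} if outer products $i$ and $i+1$ both occur and at least $t_*$ inner products lie between them. There are at most $n_B/t_*$ wide integers. For every $v$, reached or not, define $m_1=1$ and
\[
 m_{j+1}=\begin{cases}m_j+1,&m_j\text{ wide},\\ m_j+1+\epsilon_j,&\text{otherwise}.\end{cases}
\]
If the cell of $v$ is reached, then $m_j\le i_j$ for all $j$. Indeed, when $m_j=i_j$ the induction step follows from the previous paragraph, and when $m_j<i_j$ we have $m_{j+1}\le m_j+2\le i_{j+1}$. Thus the cell is unreached whenever $m_k>n_G$.

The number $m_j$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$, and the $m_j$ are distinct. Under the assumptions of (b), therefore,
\[
 \mathbb E(m_k-k)=p\;\mathbb E\,\#\{j<k:m_j\text{ is not wide}\}\ge p\,(k-1-n_B/t_*)\ge pk/2 .
\]
Since $0\le m_k-k\le k$, the event $m_k-k>pk/4$ has probability at least $p/4$. On this event $m_k>n_G$.
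\end{proof}

\begin{theorem}\label{thm:lower}
Let $W$ be admissible with $D=1$, and let $\Lambda\ge100$, $\chi\ge2$, $p\in(0,1]$ and $k\ge2$ an integer. Suppose $\varepsilon<\sqrt p\,q^k/(16C_1)$. If an algorithm solves $\mathcal C(W,\Lambda,\chi)$ to accuracy $\varepsilon$ with cost $(n_G,n_B)$, then
\begin{equation}\label{low1}
 n_G\ge k\qquad\text{and}\qquad n_B\ge(k-1)\,\frac\chi4\log\Lambda .
\end{equation}
If in addition $n_G\le(1+p/4)k$, then
\begin{equation}\label{low2}
 n_B\ge\Big(\frac k2-1\Big)\frac\chi4\log\frac\Lambda p .
\end{equation}
When $W$ is a filled ellipse or a segment, these bounds hold even if $G^T$ is allowed. When $W$ is a real interval, they hold for the subclass with $G$ symmetric.
\end{theorem}

\begin{proof}
Suppose $n_G\le(1+p/4)k$ and \eqref{low2} fails. By \eqref{tstar} and Lemmas~\ref{lem:toeplitz}, \ref{lem:member} and \ref{lem:count}(b), every sequence of products within the budget leaves unreached a part of $x_*$ of norm at least $\sqrt p\,q^k/4$. Lemma~\ref{lem:hide} gives a system in the class on which $\|x-x_*\|\ge\sqrt p\,q^k/8$ with probability at least $3/4$. By \eqref{errres} and $\|\ell\|\le2$, the relative residual then exceeds $\varepsilon$. This is a contradiction.

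The same argument, with the system built for $p=1$ and Lemma~\ref{lem:count}(a), proves \eqref{low1}. The last two claims follow by using \eqref{hard2}, in which $c_1=c$ if $W$ is a real interval.
\end{proof}

\section{The optimal balance}\label{sec:main}

Let $k_\varepsilon=\vartheta^{-1}\log(1/\varepsilon)$. For real $\gamma$, let $\mathcal B(\gamma)$ be the infimum of the numbers $b$ such that, for all sufficiently small $\varepsilon$, some algorithm solves $\mathcal C(W,\Lambda,\chi)$ to accuracy $\varepsilon$ with
\[
 n_G\le(1+\gamma)k_\varepsilon,\qquad n_B\le b\,k_\varepsilon .
\]
The infimum of the empty set is $+\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every admissible $W$ of unit diameter and all $\Lambda\ge100$, $\chi\ge2$ and $\gamma>0$,
\[
 \frac1{12}\,\chi\log\Big(\Lambda+\frac\Lambda\gamma\Big)\le\mathcal B(\gamma)\le C\,\chi\log\Big(\Lambda+\frac\Lambda\gamma\Big).
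\]
For $\gamma\le0$ we have $\mathcal B(\gamma)=+\infty$. The upper bound is attained by the deterministic Algorithm~\ref{alg2}. If $W$ is a filled ellipse or a segment, the result remains true when $G^T$ is allowed.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:upper} with the scheme of Theorem~\ref{thm:scheme} for $\gamma'=\min\{\gamma,1\}/2$. Accuracy $\varepsilon$ is reached within
\[
 (1+\gamma')\vartheta^{-1}\log(C_0/\varepsilon)+2
\]
steps. For small $\varepsilon$ this is at most $(1+\min\{\gamma,1\})k_\varepsilon$. Since $\alpha\ge\gamma'^2/48000$, each step uses $O(\chi\log(\Lambda+\Lambda/\gamma))$ products with $B$ and $B^T$. This proves the upper bound.

For fixed $p$, take the largest $k$ permitted in Theorem~\ref{thm:lower}. Then $k/k_\varepsilon\to1$ as $\varepsilon\to0$. If $\gamma>1/5$, \eqref{low1} gives $\mathcal B(\gamma)\ge(\chi/4)\log\Lambda$, and $\Lambda+\Lambda/\gamma\le6\Lambda$. If $\gamma\le1/5$, choose $p=5\gamma$. For small $\varepsilon$ we have $(1+\gamma)k_\varepsilon\le(1+p/4)k$, so \eqref{low2} gives $\mathcal B(\gamma)\ge(\chi/8)\log(\Lambda/p)$. Here $\Lambda+\Lambda/\gamma\le6\Lambda/p$. In both cases the lower bound follows from $\log(6x)\le\frac32\log x$ for $x\ge100$.

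Finally, $\mathcal B$ is nonincreasing and tends to infinity as $\gamma\downarrow0$. This proves the claim for $\gamma\le0$.
\end{proof}

\begin{rem}
The theorem also determines the best total cost. Suppose a product with $G$ costs $c_G>0$ and a product with $B$ or $B^T$ costs $c_B>0$, and put $\theta=c_G/(\chi c_B)$. Then
\[
 \inf_{\gamma>0}\big\{(1+\gamma)c_G+\mathcal B(\gamma)c_B\big\}=c_G+\Theta\big(\chi c_B\log(\Lambda+\Lambda\theta)\big).
\]
The choice $\gamma=1/\theta$ gives the upper bound. For the lower bound, either $1/\gamma\ge\sqrt{1+\theta}$, or $\gamma\theta\ge\theta/\sqrt{1+\theta}\ge\log(1+\theta)$. Thus a choice of inner work that is optimal in this sense depends on neither $W$ nor $\varepsilon$.
\end{rem}

When only a norm and a coercivity constant are known, the optimal orders can be attained with constant storage.

\begin{cor}\label{cor}
Let $\kappa\ge1000$ and $\chi\ge2$. Consider the solvable systems \eqref{saddle} for which $\|G\|\le1$, $x^TGx\ge\|x\|^2/\kappa$ on $\Null(B^T)$, and the nonzero singular values of $B$ lie in $[1/\chi,1]$. For all sufficiently small $\varepsilon$, depending on $\kappa$ and $\chi$, the optimal costs are
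\[
 n_G=\Theta\big(\kappa\log(1/\varepsilon)\big),\qquad n_B=\Theta\big(\kappa\chi\log(1/\varepsilon)\big).
\]
For the subclass with $G$ symmetric, the same holds with $\sqrt\kappa$ in place of $\kappa$. In each case Algorithm~\ref{alg2} attains both bounds at once, with a fixed number of stored vectors and without $G^T$. Each lower bound holds separately for randomized algorithms that may use $G^T$.
\end{cor}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\Lambda=1$. In the unsymmetric case use Lemma~\ref{lem:short}(b). In the symmetric case use Theorem~\ref{thm:scheme} with $\gamma=1$ and $W=[1/\kappa,1]$, for which $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

For the lower bounds, multiply $G$, $f$ and $y$ by $100$. This changes relative residuals by a factor of at most $100$. With $\mu=100/\kappa$, the scaled class contains $\mathcal C(W,100,\chi)$ for $W=[\mu-i/2,\mu+i/2]$, where $\vartheta=\operatorname{arcsinh}(2\mu)\le200/\kappa$. It also contains this class for $W=[\mu,\mu+1]$, where $\vartheta=\operatorname{arccosh}(1+2\mu)\le20/\sqrt\kappa$. Both segments are admissible, so \eqref{low1} applies.
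\end{proof}

\section{Conclusions}\label{sec:con}

For saddle-point systems that are positive definite on the constraint nullspace, we have determined the worst-case tradeoff between products with $G$ and products with $B$ and $B^T$ in the high-accuracy limit. The leading constant in the outer count is exact, and the inner count is determined up to an absolute factor. Ill-conditioning of the reduced problem increases the number of outer steps, but with extrapolated starting points it does not require more accurate inner solves.

The results have several limits. They assume exact arithmetic, we report no numerical experiments, and the constants have not been optimized. The algorithms use the parameters of the class, and for a general set $W$ they store all earlier residuals. The lower bounds require large dimensions. It remains open to attain the tradeoff without knowing $W$, and to determine it for general $W$ when $G^T$ is available.

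\begin{thebibliography}{99}
\small
\bibitem{BGL} M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. \emph{Acta Numerica}, 14:1--137, 2005.

\bibitem{Chen} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{DD} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158:679--710, 2003.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{ENV} M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. \emph{Numer. Math.}, 47:505--533, 1985.

\bibitem{GGK} E. Giladi, G. H. Golub, and J. B. Keller. Inner and outer iterations for the Chebyshev algorithm. \emph{SIAM J. Numer. Anal.}, 35:300--319, 1998.

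\bibitem{GO} G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. \emph{Numer. Math.}, 53:571--593, 1988.

\bibitem{HDOS} N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders. An inexact augmented Lagrangian algorithm for unsymmetric saddle-point systems. arXiv:2404.14636, 2024.

\bibitem{Kovalev} D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richt\'arik, and A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. In \emph{NeurIPS}, 2022.

\bibitem{Nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NV} W. Niethammer and R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. \emph{Numer. Math.}, 41:177--206, 1983.

\bibitem{Popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28:845--848, 1980.

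\bibitem{Saad} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition, 2003.

\bibitem{Salim} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. In \emph{AISTATS}, 2022.

\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.

\bibitem{Shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem{SS} V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. \emph{SIAM J. Sci. Comput.}, 25:454--477, 2003.

\bibitem{SoS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.

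\bibitem{Ye} H. Ye, L. Luo, Z. Zhou, and T. Zhang. Multi-consensus decentralized accelerated gradient descent. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 11:228--238, 1966.
\end{thebibliography}

\end{document}
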